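# Learning a Forgetful Automaton from Randomly Stopped Strings and State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Chen showed, under a rank assumption, how to reconstruct a random deterministic finite automaton (DFA) from uniform strings labeled with the states they reach. We ask whether state information remains useful when the strings come from an arbitrary unknown source. We show that it does, for deterministic and probabilistic automata alike, under two conditions. The last $k$ symbols must usually erase the influence of the earlier state, and each string must be stopped at an independent uniform time in a window of at least polynomial length. A statistical query algorithm then learns to predict the state in time polynomial in $k$, the size of the automaton and the inverse accuracy. Neither condition can be dropped in this model. For a DFA the algorithm recovers all sufficiently frequent transitions. It also gives a mistake bound on a single adversarial input stream whose state is revealed only at rare random times.

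**Keywords:** Deterministic finite automaton · Probabilistic automaton · Reset words · Statistical queries · Distribution-free learning

## 1 Introduction

Finite automata can be learned with membership and equivalence queries [2], but under cryptographic assumptions they cannot be learned efficiently from random examples alone [15]. Angluin and Chen [3] studied a passive model with richer labels, in which each long string comes with the state it reaches. Their target is a random DFA and their strings are uniform. If $p_y$ is the distribution of the state given that the string ends in $y$, then $p_{y\sigma}=p_yM_\sigma$, where $M_\sigma$ is the transition matrix of the symbol $\sigma$. Their algorithm solves these equations. It is efficient when the coefficient matrix $P_A$ has full rank and a polynomially bounded pseudoinverse.

These equations rest on two facts. One is independence: the next symbol says nothing about the current state. The other is that the data look the same one step earlier. We ask whether the second fact is enough. *Can an automaton be learned from state information when the symbols depend on one another in an arbitrary way, and only the stopping time is random?* The equations then fail, and the source may even be designed to mislead the learner about the particular target.

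The answer is yes for automata that forget. Let $\rho_k$ be the expected influence, on the final state, of the state $k$ steps earlier. For a DFA this is the probability that the last $k$ symbols are not a reset word. For $n$ states and $s$ symbols, we predict the distribution of the state with error at most $\rho_k+\varepsilon$ in time $\mathrm{poly}(n,s,k,1/\varepsilon)$, provided the stopping time is uniform in a window of length at least $\tilde O(nk^2/\varepsilon^2)$ (Theorem 2). A table of suffixes would have size $s^k$. The window may begin arbitrarily late, so the learner need never see a short string, or the states before and after one transition.

Angluin and Chen propose three extensions of their work: removing the spectral parameter, allowing nonuniform strings, and allowing probabilistic transitions. Theorem 2 does all three for state prediction. For DFAs we also recover transitions (Section 4.2) and handle an adaptive adversary (Section 4.3). Section 4.4 shows that both hypotheses are needed.

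The strongest positive result we know for random automata is due to Cheng [7], who learns random binary DFAs from acceptance bits alone. It needs uniform strings and a random transition table. Under adversarial distributions, random DFAs with acceptance bits are hard for statistical queries [4]. Freund et al. [10] allow arbitrary transition graphs, but use random labels observed along a random walk. Giapitzakis et al. [11] prove that final states do not make permutation automata learnable by statistical queries, even from uniform strings. Such automata never forget. We know of no earlier polynomial-time learner in this setting for arbitrary sources.

Our algorithm fits a sequence of predictors, each from the previous one, as in the forward training of filters [16,20]. Two equally good predictors that disagree can be combined into a better one [8,12,18], and a chain of regressions that has stopped improving must nearly agree [14]. The new difficulty is that one of our two predictors cannot be evaluated, since it applies the unknown transitions. We overcome this by bounding their geometric mean with a quadratic polynomial, so that the unknown transitions become coefficients in a convex program.

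## 2 Preliminaries

A *probabilistic automaton* has a set $Q$ of $n\ge2$ states, an alphabet $\Sigma$ of size $s$, a start state $q_0$, and a stochastic matrix $M_\sigma$ for each $\sigma\in\Sigma$. For $y=y_1\cdots y_m$ put $M_y=M_{y_1}\cdots M_{y_m}$. The distribution of the state after input $x$ is the row vector $p(x)=M_x(q_0,\cdot)$. A DFA is the case of $0/1$ matrices, and we write $\varphi$ for its transition function. The learner knows $Q$ and $\Sigma$.

Let $\|u-v\|_{TV}=\frac12\|u-v\|_1$. The Dobrushin coefficient of a string $y$ is
$$\delta(y)=\max_{i,l}\|M_y(i,\cdot)-M_y(l,\cdot)\|_{TV}\le 1 .$$
For a DFA it is $0$ if $y$ is a *reset word*, that is, sends all states to one state, and it is $1$ otherwise. We use two standard inequalities for distributions $u,v$:
$$\|uM_y-vM_y\|_{TV}\le\delta(y)\|u-v\|_{TV},\qquad \mathrm{KL}(uM_y\,\|\,vM_y)\le \mathrm{KL}(u\,\|\,v). \tag{1}$$
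Let $\delta_k(x)$ be the coefficient of the last $k$ symbols of $x$, with $\delta_k(x)=1$ if $|x|<k$.

A *source* is any distribution on infinite strings. Let $X_t$ be the prefix of length $t$ of a string drawn from it. A *window* of length $N$ is a set $\{t_0+1,\dots,t_0+N\}$ with $t_0\ge0$. A *randomly stopped example* is a pair $(X_T,q)$, where $T$ is uniform in the window and independent of the string, and $q$ is drawn from $p(X_T)$. We put
$$\rho_k=\mathbb E\,\delta_k(X_T).$$
A *predictor* $h$ maps strings to distributions on $Q$. Its *error* is $\mathbb E\|h(X_T)-p(X_T)\|_{TV}$. For a DFA this is the probability that a guess drawn from $h(X_T)$ is wrong.

A *statistical query* [13] is a function $\chi(x,q)\in[-1,1]$, and the oracle returns its expectation within a tolerance $\tau$. Such queries reduce to Boolean ones by thresholding, and they can be answered from random examples. Our queries and predictors read only a suffix of polynomial length, so running times do not depend on $t_0$ or $N$.

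We need the usual guarantee for projected gradient descent [21].

**Lemma 1.** *Let $\Theta=[-1,1]^D$, let $\eta,\gamma>0$, and put $\alpha=\eta\gamma^2/(4D)$ and $B=2D^2/(\eta\gamma^2)$. Let $g_1,\dots,g_m$ be any vectors in $[-2/\gamma,2/\gamma]^D$. Start at $\theta_1=0$ and let $\theta_{i+1}$ be the projection of $\theta_i-\alpha g_i$ onto $\Theta$. Then for every $\theta^*\in\Theta$,*
$$\sum_{i\le m}\langle g_i,\theta_i-\theta^*\rangle\le \frac{\|\theta^*\|_2^2}{2\alpha}+\frac\alpha2\sum_{i\le m}\|g_i\|_2^2\le B+\frac{\eta m}2 .$$

## 3 Self-Consistent Predictors

The true distribution satisfies $p(x\sigma)=p(x)M_\sigma$. We measure the failure of a predictor to do the same by its *defect*
$$\Delta_h(x\sigma)=\|h(x\sigma)-h(x)M_\sigma\|_{TV}.$$
If the automaton forgets, a small defect is all that is needed.

**Lemma 2.** *For every predictor $h$ and every $t\ge k$,*
$$\|h(X_t)-p(X_t)\|_{TV}\le\delta_k(X_t)+\sum_{t'=t-k+1}^{t}\Delta_h(X_{t'}).$$

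*Proof.* Write $X_t=X_{t-k}y$. By the triangle inequality and (1), the distance from $h(X_t)$ to $h(X_{t-k})M_y$ is at most the sum of the defects. By (1) again, the distance from $h(X_{t-k})M_y$ to $p(X_{t-k})M_y=p(X_t)$ is at most $\delta(y)$. ∎

The learner cannot compute the defect. In this section we show that a predictor with a large defect can nevertheless be improved.

Fix $\gamma\in(0,1)$. Given a predictor $h$ and a nonempty string $x\sigma$, let $a=h(x\sigma)$. Let $u$ be the distribution on $\Sigma\times Q$ with $u(\sigma,\cdot)=h(x)$ and all other entries zero. Define the feature vector
$$\psi=(1,a,u)\otimes(1,a,u).$$
Its entries lie in $[0,1]$ and sum to $9$. Let $D=n(1+n+ns)^2$. A parameter $\theta\in\Theta=[-1,1]^D$ consists of one coefficient vector $\theta(l)$ for each state $l$, and it defines scores
$$v(l)=\langle\theta(l),\psi\rangle\in[-9,9].$$
Let $\tilde v(l)$ be the least positive multiple of $\gamma$ that is at least $v(l)$. The *updated predictor* is
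$$h^\theta(x\sigma)=\tilde v\Big/\sum_l\tilde v(l),$$
and it is uniform on the empty string. All its entries are at least $\gamma/(10n)$.

Let $F(z)=-\ln z$ for $z\ge\gamma$, and extend $F$ to $z<\gamma$ by its tangent line at $\gamma$. Then $F$ is convex and decreasing, and $F(z)\le-\ln z$ for all $z>0$. Define the loss
$$f_h(\theta;x\sigma,q)=F(v(q))+\sum_l\max\{v(l),\gamma\}-1 .$$
It is convex in $\theta$. A subgradient with respect to $\theta(l)$ is
$$\big(F'(v(q))\,\mathbf 1\{l=q\}+\mathbf 1\{v(l)>\gamma\}\big)\psi,$$
whose entries are at most $1/\gamma$ in absolute value. Finally, let $K_h(x)=\mathrm{KL}(p(x)\,\|\,h(x))$.

**Theorem 1.** *For every probabilistic automaton there is a $\theta^*\in\Theta$ such that, for every predictor $h$ with positive entries, every $\theta\in\Theta$ and every string $x\sigma$,*
$$K_{h^\theta}(x\sigma)\le\frac{K_h(x\sigma)+K_h(x)}2-\frac{\Delta_h(x\sigma)^2}{2n}+2n\gamma+R_h(\theta;x\sigma),$$
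*where $R_h(\theta;x\sigma)=\mathbb E_{q\sim p(x\sigma)}\,[f_h(\theta;x\sigma,q)-f_h(\theta^*;x\sigma,q)]$.*

The inequality holds string by string, so it makes no demand on the source. The proof has two parts. The first says that $f_h$ bounds the logarithmic loss of the updated predictor.

**Lemma 3.** $-\ln h^\theta(x\sigma)(q)\le f_h(\theta;x\sigma,q)+n\gamma$.

*Proof.* Put $Z=\sum_l\tilde v(l)$. The left side is $-\ln\tilde v(q)+\ln Z$. Since $\tilde v(q)\ge\max\{v(q),\gamma\}$, we have $-\ln\tilde v(q)=F(\tilde v(q))\le F(v(q))$. Also $\ln Z\le Z-1\le\sum_l\max\{v(l),\gamma\}+n\gamma-1$. ∎

The second part exhibits a good parameter.

**Lemma 4.** *There is a $\theta^*\in\Theta$, depending only on the automaton, with the following property. If $a=h(x\sigma)$ and $b=h(x)M_\sigma$, then for every $q$ with $a(q)b(q)>0$,*
$$f_h(\theta^*;x\sigma,q)\le-\frac{\ln a(q)+\ln b(q)}2-\frac{\Delta_h(x\sigma)^2}{2n}+n\gamma .$$

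*Proof.* Consider the scores
$$v^*(l)=\frac{a(l)+b(l)}2-\frac{(a(l)-b(l))^2}8 .\tag{2}$$
We have $b(l)=\sum_{\sigma',i}M_{\sigma'}(i,l)\,u(\sigma',i)$. Hence $v^*(l)$ is a polynomial of degree two in $(a,u)$. Its coefficients on the entries of $\psi$ lie in $[-1,1]$ and depend only on the transition matrices. They form $\theta^*$.

For $y,z\in[0,1]$ we have $(\sqrt y+\sqrt z)^2\le4$, and so
$$\frac{y+z}2-\sqrt{yz}=\frac{(\sqrt y-\sqrt z)^2}2\ge\frac{(y-z)^2}8 .$$
Thus $v^*(l)\ge\sqrt{a(l)b(l)}\ge0$, which gives $F(v^*(q))\le-\frac12(\ln a(q)+\ln b(q))$. Since $a$ and $b$ are distributions,
$$\sum_l\max\{v^*(l),\gamma\}-1\le n\gamma-\frac{\|a-b\|_2^2}8 .$$
By Cauchy–Schwarz, $\|a-b\|_2^2\ge\|a-b\|_1^2/n=4\Delta_h(x\sigma)^2/n$. ∎

*Proof of Theorem 1.* Since $h(x)$ is positive, $b$ is positive on the support of $p(x\sigma)$. Average Lemmas 3 and 4 over $q\sim p(x\sigma)$ and subtract the entropy of $p(x\sigma)$. This gives the claimed inequality with $\mathrm{KL}(p(x\sigma)\,\|\,b)$ in place of $K_h(x)$. By (1),
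$$\mathrm{KL}(p(x\sigma)\,\|\,b)=\mathrm{KL}(p(x)M_\sigma\,\|\,h(x)M_\sigma)\le K_h(x).\qquad∎$$

## 4 Learning a Forgetful Automaton

In this section we turn Theorem 1 into an algorithm, derive its consequences for DFAs, and show that its hypotheses are needed. Let $k\ge1$ and $\varepsilon\in(0,1)$, and assume without loss of generality that $1/\varepsilon$ is an integer. Set
$$\eta=\frac{\varepsilon^2}{40nk^2},\qquad\gamma=\frac\eta n,\qquad\Lambda=\Big\lceil\ln\frac{10n}\gamma\Big\rceil,\qquad J=\frac\Lambda\eta=O\Big(\frac{nk^2}{\varepsilon^2}\log\frac{nk}\varepsilon\Big).$$

### 4.1 The Learning Algorithm

The algorithm is as follows.

1. Let $h_0$ be the uniform predictor.
2. For $j=0,\dots,J-1$, find a $\theta_j\in\Theta$ that minimizes $\mathbb E f_{h_j}(\theta;X_T,q)$ to within $\eta$, and put $h_{j+1}=h_j^{\theta_j}$.
3. Output $h=\frac1J\sum_{j<J}h_j$.

**Theorem 2.** *For every probabilistic automaton, every source, and every window of length $N\ge J$, the output has error at most $\rho_k+\varepsilon$. The algorithm uses statistical queries of tolerance $\tau=\gamma\eta/(8D)$. Its running time, and the time to evaluate its queries and its output, are polynomial in $n,s,k,1/\varepsilon$.*

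*Proof.* We first bound the error. Each $K_{h_j}$ takes values in $[0,\Lambda]$. Put $\kappa_j=\mathbb E K_{h_j}(X_T)$, so that $\kappa_0\le\ln n$. Because $T$ is uniform and independent of the string, a telescoping sum gives
$$\mathbb E K_{h_j}(X_{T-1})-\kappa_j=\frac{\mathbb E K_{h_j}(X_{t_0})-\mathbb E K_{h_j}(X_{t_0+N})}N\le\frac\Lambda N\le\eta .$$
The choice of $\theta_j$ gives $\mathbb E R_{h_j}(\theta_j;X_T)\le\eta$. Since $n\gamma=\eta$, Theorem 1 yields
$$\kappa_{j+1}\le\kappa_j-\frac{\mathbb E\,\Delta_{h_j}(X_T)^2}{2n}+4\eta. \tag{3}$$
Sum over $j<J$, and use $\kappa_J\ge0$ and $\kappa_0/J\le\eta$. The average of $\mathbb E\,\Delta_{h_j}(X_T)^2$ is at most $10n\eta$. By Cauchy–Schwarz,
$$\frac1J\sum_{j<J}\mathbb E\,\Delta_{h_j}(X_T)\le\sqrt{10n\eta}=\frac\varepsilon{2k}. \tag{4}$$

Apply Lemma 2 at each time $t\ge t_0+k$ of the window. All the defects that appear belong to times in the window, and each appears at most $k$ times. Fewer than $k$ times are left out. Hence the error of $h_j$ is at most
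$$\rho_k+k\,\mathbb E\,\Delta_{h_j}(X_T)+k/N .$$
The error is convex in the predictor, and $k/N\le k\eta\le\varepsilon/2$. By (4), the error of $h$ is at most $\rho_k+\varepsilon$.

We carry out Step 2 by gradient descent with estimated subgradients, as in [9]. One query of tolerance $\tau$ estimates one coordinate of the expected subgradient within $\eta/(8D)$. Run the descent of Lemma 1 for $m=4B/\eta$ steps and return the average iterate. By convexity, its expected loss exceeds the minimum by at most
$$\frac Bm+\frac\eta2+2D\cdot\frac\eta{8D}=\eta .$$

By induction, $h_j$ reads only the last $j$ symbols. To evaluate all the $h_j$ on a string, fill in a table of their values on its longest prefixes, one layer at a time. This takes $O(J^2)$ updates. Owing to the rounding, every table entry is a ratio of integers at most $10n/\gamma$, so the bit complexity is polynomial. ∎

For a stationary source the length may be fixed, as it is in [3].

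**Corollary 1.** *Suppose that the source is stationary, that all examples have the same length $t\ge2J$, and that $\mathbb E\,\delta(X_{t-J})\le\tau/4$. Then the algorithm, run with tolerance $\tau/2$, has error at most $\mathbb E\,\delta(X_k)+2\varepsilon$.*

*Proof.* Draw $T$ uniformly from $\{t-J+1,\dots,t\}$ and let $y$ be the last $T$ symbols of $X_t$. By stationarity, $y$ is distributed as $X_T$. By (1), $\|p(X_t)-p(y)\|_{TV}\le\delta(y)$. Extending a string cannot increase $\delta$, so $\mathbb E\,\delta(y)\le\tau/4$.

The queries and the output read at most $J$ symbols, so they do not distinguish $X_t$ from $y$. Every answer is therefore within $\tau$ of the expectation for randomly stopped examples, and the two errors differ by at most $\tau/4\le\varepsilon$. Apply Theorem 2. ∎

### 4.2 Reconstructing a DFA

For a DFA, define the *frequency* $w(i,\sigma)$ to be the probability that the last transition of an example leaves state $i$ on symbol $\sigma$.

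**Corollary 2.** *For a DFA in the setting of Theorem 2, a further $n^2s$ queries give a transition function $\hat\varphi$ and estimates $\hat w$ such that*
$$\sum_{(i,\sigma):\ \hat\varphi(i,\sigma)\ne\varphi(i,\sigma)}w(i,\sigma)\le2\rho_k+4\varepsilon,\qquad\|\hat w-w\|_1\le2\rho_k+4\varepsilon .$$

*Proof.* Let $C(i,\sigma,l)$ be the expectation of $h(X_{T-1})(i)$ times the indicator that $X_T$ ends in $\sigma$ and $q=l$. Replacing $h$ by $p$ gives $C^*(i,\sigma,l)=w(i,\sigma)\mathbf 1\{\varphi(i,\sigma)=l\}$. The error of $h$ at time $T-1$ is at most $\rho_k+\varepsilon+1/N$, and $\|C-C^*\|_1$ is at most twice this.

Estimate each entry of $C$ within $\varepsilon/(n^2s)$. The estimate $\hat C$ satisfies $\|\hat C-C^*\|_1\le2\rho_k+4\varepsilon$. Let $\hat w(i,\sigma)$ be the sum of the row $\hat C(i,\sigma,\cdot)$, and let $\hat\varphi(i,\sigma)$ be the position of its largest entry. The bound on $\hat w$ is immediate. A row with the wrong largest entry contributes at least $w(i,\sigma)$ to $\|\hat C-C^*\|_1$, which gives the other bound. ∎

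Now let the transitions be independent and uniform, as in [3]. Following Santha and Vazirani [19], call a source *$\beta$-unpredictable* if, given any past, every symbol has probability at least $\beta$.

**Corollary 3.** *Fix $s\ge2$ and $\beta>0$. There is a polynomial $N_0(n)$ such that, with probability $1-o(1)$, a random DFA has the following property. For every $\beta$-unpredictable source, even one chosen after the DFA, and every window of length at least $N_0(n)$, a polynomial-time statistical query algorithm recovers its closed strongly connected component exactly.*

*Proof.* Two events hold with probability $1-o(1)$. Every pair of states is merged by a word of length at most $3\log_2n$ over two fixed symbols [17, Theorem 1.3]. Every finite distance in the automaton graph is $O(\log n)$ [1, Theorem 1.1]. Let the integer $L=O(\log n)$ bound both lengths. The first event implies that there is only one closed component $\tilde Q$. By the second, each of its states can be reached from any state within $L$ steps.

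Given any past, each word of length $L$ comes next with probability at least $\beta^L=n^{-O(1)}$. Dividing time into blocks gives three bounds:

- We have $\rho_k\le n^2(1-\beta^L)^{\lfloor k/L\rfloor}+k/N$.
- If $N\ge L+1$, every transition from a state of $\tilde Q$ has frequency at least $w_0=\beta^{L+1}/(2L+2)$.
- All other transitions have total frequency at most $L\beta^{-L}/N$.

Choose $k$, $1/\varepsilon$ and $N_0\ge J$ polynomial in $n$, so that $2\rho_k+4\varepsilon\le w_0/4$ and $L\beta^{-L}/N\le w_0/8$. By Corollary 2, the pairs with $\hat w(i,\sigma)>w_0/2$ are exactly those with $i\in\tilde Q$, and $\hat\varphi$ is correct on all of them. ∎

We next show that the spectral assumption of [3] implies forgetting. The qualitative link between rank and synchronization is due to Berlinkov and Szykuła [5]. Let $\phi$ be a stationary distribution of a DFA under uniform symbols, and let $P_A$ have the rows $p_y=\phi M_y$ for $y\in\Sigma^d$.

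**Lemma 5.** *Suppose that $P_A$ has full column rank, and put $\nu=1/(ns^d\|P_A^\dagger\|_\infty^2)$. Then $\phi(i)\ge\nu$ for all $i$, and a uniform string of length $md$ fails to be a reset word with probability at most $\nu^{-2}(1-\nu)^m$.*

*Proof.* The map $\mathcal T(Y)=s^{-1}\sum_\sigma M_\sigma^\top YM_\sigma$ preserves the semidefinite order and fixes $\Phi=\mathrm{diag}(\phi)$. Put $G_j=\mathcal T^j(\phi^\top\phi)=\mathbb E_{|y|=j}\,p_y^\top p_y$. Since $\|P_A^\dagger\|_2\le\sqrt n\,\|P_A^\dagger\|_\infty$, we have $G_d\succeq\nu I\succeq\nu\Phi$. In particular $\nu\le G_d(i,i)\le\phi(i)$.

Both $\Phi-G_d$ and $\Phi-G_0$ annihilate the all-ones vector, and the quadratic form of $G_0$ vanishes on vectors orthogonal to $\phi$. Hence $\Phi-G_d\preceq(1-\nu)(\Phi-G_0)$. Applying $\mathcal T^d$ repeatedly and taking traces gives
$$\mathbb E_{|y|=md}\big[1-\|p_y\|_2^2\big]\le(1-\nu)^m .$$
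The bracket is the probability that $y$ keeps apart two independent states drawn from $\phi$. It is at least $\nu^2$ unless $y$ is a reset word. ∎

Thus a component on which the guarantee of [3] is polynomial forgets in polynomial time, and all its transitions have inverse polynomial stationary frequency. The simulation in Corollary 1, followed by Corollary 2, reconstructs it from uniform strings of a fixed polynomial length.

### 4.3 Adversarial Input

For a DFA we can do without a source. An adversary feeds the automaton one symbol at a time, and may use everything that has happened so far. The automaton is never restarted. After each symbol the learner guesses the state. The state is then revealed with probability $r>0$, independently of the past.

**Theorem 3.** *There is a learner that uses $\mathrm{poly}(n,s,k,1/\varepsilon)$ time per symbol and has the following guarantee. For every DFA, adversary, rate $r$ and horizon $H$, its expected number of mistakes in the first $H$ steps is at most*
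$$\mathbb E\sum_{t\le H}\delta_k(X_t)+\varepsilon H+\frac{\mathrm{poly}(n,s,k,1/\varepsilon)}r .$$

The first term counts the times at which the last $k$ symbols are not a reset word. The last term is the waiting time for polynomially many labels, however far apart they are.

*Proof.* The learner holds parameters $\theta_0,\dots,\theta_{J-1}$, initially zero. At time $t$ they define predictors $h_{0,t},\dots,h_{J,t}$ as in Section 4.1. The learner draws its guess from the average of $h_{j,t}(X_t)$ over $j<J$. It keeps each revealed state $q$ with probability $1/J$, so labels are kept at rate $r'=r\eta/\Lambda$. On a kept label, each $\theta_j$ takes one step of the descent of Lemma 1 for the function $f_{h_{j,t}}(\,\cdot\,;X_t,q)$.

We may assume $H\ge(B/r'+\Lambda)/\eta$, since otherwise the last term covers every guess. Put $R_{j,t}=R_{h_{j,t}}(\theta_j;X_t)$, using the value of $\theta_j$ before the update at time $t$. The comparator $\theta^*$ is the same at all times. By convexity and Lemma 1, the sum of $R_{j,t}$ over the $m$ kept labels is at most $B+\eta m/2$. Whether a label is kept at time $t$ is independent of $R_{j,t}$. Therefore
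$$\mathbb E\sum_{t\le H}R_{j,t}\le B/r'+\eta H/2 .$$

We have $h_{j,t}=h_{j,t-1}$ unless $t=1$ or a label was kept at time $t-1$. Hence
$$\mathbb E\sum_{t\le H}\big[K_{h_{j,t}}(X_{t-1})-K_{h_{j,t}}(X_t)\big]\le\Lambda(1+r'H)\le\Lambda+\eta H .$$
Averaging Theorem 1 over $t$ now gives (3), and hence (4), with $T$ uniform in $\{1,\dots,H\}$ and $h_{j,T}$ in place of $h_j$.

Apply Lemma 2 at every time $t\ge k$ such that the parameters were the same at times $t-k+1,\dots,t$. By (4), these times contribute at most $\mathbb E\sum_t\delta_k(X_t)+\varepsilon H/2$ expected mistakes. The expected number of other times is at most $k(1+r'H)\le2k\eta H\le\varepsilon H/2$. ∎

### 4.4 Lower Bounds

We embed parities and use the Fourier argument of [6,13].

**Theorem 4.** *Let $1\le m<k$ and $N\ge1$. There are $2^m$ DFAs with $2m+2$ states over three symbols, a source, and a window of length $N$, such that $\rho_k=0$ and the following holds. Suppose that $N\le k-m$ or $\tau\ge2m/k$. Against a suitable oracle, a deterministic learner making $c$ queries of tolerance $\tau$ has error at least $\frac12-\tau$ on all but $4(c+1)/\tau^2$ of these DFAs.*

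*Proof.* For $\omega\in\{0,1\}^m$, take the states $(i,e)$ with $0\le i\le m$ and $e\in\{0,1\}$. The symbol $\#$ sends every state to $(0,0)$. A bit $\sigma$ sends $(i,e)$ to $(i+1,e\oplus\omega_{i+1}\sigma)$ if $i<m$, and it fixes $(m,e)$. The source emits blocks $\#\,z\,0^{k-m-1}$ with independent uniform $z\in\{0,1\}^m$. Any $k$ consecutive symbols contain $\#$, so $\rho_k=0$ when $t_0\ge k$.

Call the first $m$ positions of a block *early* and the others *late*. At a late position the state is $(m,\langle\omega,z\rangle\bmod2)$, where $z$ belongs to the current block. If $N\le k-m$, choose a window with $t_0\ge k$ and no early position. Otherwise, averaging over $k\le t_0<2k$ gives a window whose fraction of early positions is at most $m/k\le\tau/2$.

For a query $\chi$, write $\chi(x,(m,e))=\chi_0(x)+(-1)^e\chi_1(x)$. Then
$$\mathbb E\chi=\mathbb E[\chi;\text{early}]+\mathbb E[\chi_0;\text{late}]+\mathbb E[(-1)^{\langle\omega,z\rangle}\chi_1;\text{late}].$$
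The first term is at most $\tau/2$ in absolute value. The second does not depend on $\omega$, and the oracle returns it whenever this is a valid answer. The third is the Fourier coefficient at $\omega$ of a function of $z$ bounded by $1$. By Parseval's identity, it exceeds $\tau/2$ in absolute value for at most $4/\tau^2$ values of $\omega$.

Follow the run in which every answer is the second term, and treat its output $h$ as one more query $\chi(x,q)=h(x)(q)$. For this query $\chi_0\le\frac12$. For all but $4(c+1)/\tau^2$ targets, the run is valid and the probability of a correct guess is at most $\frac12+\tau$. ∎

The bound applies to randomized learners by fixing their coins. With $N=1$ and $k=m+1$, it shows that perfect forgetting does not suffice at a fixed length. With $k=\lceil2^{m/4}\rceil$ and $m$ large, it shows that no window length compensates for slow forgetting. The learner then needs exponentially many queries or an exponentially small tolerance.

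## 5 Discussion

We have shown that forgetting and a random stopping time are enough to learn from state information, with no independence among the symbols and no randomness in the automaton. The learner improves a predictor until it obeys the unknown transitions, and forgetting then makes it correct.

Several questions remain. The necessary window length lies between $k-n/2$ and $\tilde O(nk^2/\varepsilon^2)$. The square arises because a defect $\Delta$ buys an improvement of only order $\Delta^2/n$, and we do not know whether it can be avoided. For probabilistic automata we learn the distribution of the state, and we make no claim to identify the transition matrices. The polynomials are large, and we have not tested the algorithm experimentally. Finally, it would be interesting to treat states observed through an unknown invertible noise channel. The observed distributions still satisfy a linear recursion, but its matrices need not be stochastic, so (1) no longer applies.

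## Appendix: A Toy Example

We illustrate (2) on the three-state DFA from the appendix of [3], ignoring the rounding. The symbol $1$ acts by $1\mapsto2$, $2\mapsto3$, $3\mapsto2$. Suppose that $x$ leads to state $1$ and that $h(x)=h(x1)=(\frac12,\frac12,0)$. Then $x1$ leads to state $2$, and
$$a=\big(\tfrac12,\tfrac12,0\big),\qquad b=h(x)M_1=\big(0,\tfrac12,\tfrac12\big).$$
Every mixture of $a$ and $b$ gives the true state probability $\frac12$, so mixing gains nothing although the defect is $\frac12$. Formula (2) gives $v^*=(\frac7{32},\frac12,\frac7{32})$, which has total mass $\frac{15}{16}$. After normalization the true state has probability $\frac8{15}$. The loss falls by $\ln\frac{16}{15}$, which exceeds $\Delta_h^2/(2n)=\frac1{24}$.
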